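# THE INFORMATION LOST TO SMALL ERRORS IN COVARIATES: A LE CAM DISTANCE APPROACH

Claude

*Autonomous unpublished manuscript*

**Abstract**

Small errors in a covariate are often ignored, or treated as extra noise in the response. We determine how much information separates the true model from these two approximations. The design is uniform, the response errors are normal with a fixed known variance, and the regression function lies in a periodic Sobolev ball of order $k\ge2$. The covariate error has a known symmetric distribution with all moments finite and standard deviation $\sigma_0\to0$. We show that the Le Cam distance to either approximation is $2\Phi(d_n/2)-1+o(1)$, where $d_n^2$ is an explicit multiple of $\sigma_0^4n^{5/(2k+1)}$. For normal errors and a covariate recorded modulo one, we also show that the problem is asymptotically equivalent to deconvolution in white noise if and only if $n\sigma_0^{4k-1}(\log n)^{-2k}\to0$.

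---

*Abbreviated title.* Information lost to errors in covariates

AMS 2020 subject classification. Primary 62B15. Secondary 62G08, 62G20.

Key words and phrases. Asymptotic equivalence; Deconvolution; Errors-in-variables; Le Cam distance; Pinsker's constant; Reliability ratio.

## 1 Introduction

Exposures, test scores and similar covariates are seldom recorded exactly. An analyst must therefore decide whether the errors are small enough for the data to be as good as error-free data. If they are not, it is natural to ask which simpler model describes the data instead.

Let $Y=m(X^\circ)+\varepsilon^\circ$, and suppose that only $X=X^\circ+\varepsilon$ and $Y$ are observed, where $\varepsilon$ has variance $\sigma_0^2$. Fan, Truong and Wang (1990) estimate $m$ by deconvolution. In their Section 2.4 they also argue, by a Taylor expansion, that a small covariate error acts like an additional response error $-m'\varepsilon$. They conclude that it can be neglected when it is small or when the curve is flat. Their argument does not say how small the error must be relative to the sample size.

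Later work on small errors has mostly concerned expansions and particular estimation problems. Chesher (1991) and Carroll and Hall (2004) develop low order corrections. Fan (1992), Delaigle (2008) and van Es and Gugushvili (2010) study density deconvolution as $\sigma_0\to0$. One finding of this literature is that the error-free rate of estimation survives when $\sigma_0$ is no larger than the usual bandwidth, which is $n^{-1/(2k+1)}$ for $k$ derivatives. For fixed $\sigma_0$, the optimal rates in regression are due to Fan and Truong (1993).

Here we compare the models by the Le Cam distance, which covers all decision problems with bounded loss at once. We assume a uniform design, a periodic Sobolev ball, normal responses with fixed known variance, and a known symmetric error law with all moments finite. As $\sigma_0\to0$, we find the distance from ordinary regression up to a term $o(1)$. It passes from zero to one at $\sigma_0\asymp n^{-5/(8k+4)}$, which is smaller than the bandwidth by a power of $n$. The distance is asymptotically unchanged if the response error $-m'\varepsilon$ is included, or if the curve is known to have a small slope. For normal errors and a circular covariate, we also find the exact range of $\sigma_0$ in which the problem is equivalent to linear deconvolution.

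Ordinary regression is asymptotically equivalent to white noise; see Brown and Low (1996), Brown, Cai, Low and Zhang (2002) and Reiß (2008). Meister (2011) links functional linear regression to a white noise inverse problem. Ray and Schmidt-Hieber (2018) give upper and lower bounds for the order of a nonparametric Le Cam distance. Exact values are classical for unrestricted translation families (Torgersen (1972)). The fact that a relative loss of precision $c$ in $p$ dimensions becomes visible when $c^2p\asymp1$ is familiar from Mammen (1986) and Axelrod et al. (2024). We are not aware of an earlier determination of the distance, or of either threshold, for errors-in-variables regression. Our proofs use the filter and the prior of Pinsker (1980), and sample splitting as in Nussbaum (1996).

Section 2 defines the distance and the models. Section 3 gives the distance from ordinary regression, and Section 4 treats deconvolution. Section 5 discusses the limitations. All proofs are in Section 6.

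## 2 Methods

### 2.1 Le Cam Distance

Let $\mathcal P=(P_m)$ and $\mathcal Q=(Q_m)$ be experiments indexed by $m\in\mathcal M$, and let $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. Put

$$\mathrm{def}(\mathcal P,\mathcal Q)=\inf_K\sup_{m\in\mathcal M}\mathrm{TV}(P_mK,Q_m),$$

where $K$ ranges over Markov kernels not depending on $m$. The Le Cam distance $\Delta(\mathcal P,\mathcal Q)$ is the larger of $\mathrm{def}(\mathcal P,\mathcal Q)$ and $\mathrm{def}(\mathcal Q,\mathcal P)$. It lies in $[0,1]$ and satisfies the triangle inequality. Two sequences of experiments are *asymptotically equivalent* if their distance tends to zero. See Le Cam (1986).

### 2.2 The Models

Let $X^\circ\sim\mathrm{unif}(0,1)$, $\varepsilon^\circ\sim N(0,\sigma^2)$ and a symmetric error $\varepsilon$ be independent. Let $m$ have period one. The first four experiments each consist of $n$ independent copies of a pair.

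- $\mathcal E_n$, *errors in covariates*: $(X^\circ+\varepsilon,\ m(X^\circ)+\varepsilon^\circ)$.
- $\mathcal C_n$, *circular covariates*: the same pair, with the first coordinate reduced modulo one.
- $\mathcal O_n$, *ordinary regression*: $(X^\circ,\ m(X^\circ)+\varepsilon^\circ)$.
- $\mathcal R_n$, *errors in responses*: $(X^\circ,\ m(X^\circ)-m'(X^\circ)\varepsilon+\varepsilon^\circ)$.

The last of these is our formalization of the viewpoint of Fan, Truong and Wang (1990).

Write $Am(x)=E\,m(x-\varepsilon)$. This is the regression of the response on the observed covariate in $\mathcal C_n$. Expand $m=\sum_{j\ge0}\theta_je_j$ in the basis

$$e_0=1,\qquad e_{2l-1}=\sqrt2\cos2\pi lx,\qquad e_{2l}=\sqrt2\sin2\pi lx,$$

with frequencies $\omega_0=0$ and $\omega_{2l-1}=\omega_{2l}=2\pi l$. Then $Ae_j=a_je_j$, where $a_j=a(\omega_j)$ and $a(\omega)=E\cos\omega\varepsilon$.

The fifth experiment is *deconvolution*, $\mathcal D_n$, in which $Am$ is observed in white noise of level $\sigma/\sqrt n$. Equivalently, one observes

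$$y_j=a_j\mu_j+z_j,\qquad \mu_j=\sqrt n\,\theta_j/\sigma,\qquad z_j\sim_{\rm iid}N(0,1). \tag{2.1}$$

### 2.3 Reliability Ratio

The size of the error is commonly reported through $r=\mathrm{var}(X^\circ)/\mathrm{var}(X)$. For the uniform design,

$$\sigma_0^2=\frac{1-r}{12r}. \tag{2.2}$$

We let $\sigma_0$, and hence $r$, depend on $n$.

### 2.4 Correcting the Attenuation

The following calculation motivates the main formula. At frequencies well below $1/\sigma_0$, the signal in (2.1) is reduced by the fraction $c_j=1-a_j\approx\sigma_0^2\omega_j^2/2$. Multiplying $y_j$ by $1+b_j$ repairs part of the mean but inflates the variance. The log likelihood ratio between corrected and error-free data then has variance approximately

$$\sum_j\{(c_j-b_j)^2\mu_j^2+2b_j^2\}. \tag{2.3}$$

Apart from the factor $n\sigma_0^4/(4\sigma^2)$, this is the risk of a linear estimator of $m''$ in white noise with sample size $n/2$. Pinsker's filter minimizes its maximum over a Sobolev ball. We shall prove that no nonlinear or randomized correction does asymptotically better.

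## 3 Distance from Ordinary Regression

We use the following assumptions throughout.

CONDITIONS

1. The variables $X^\circ\sim\mathrm{unif}(0,1)$, $\varepsilon^\circ\sim N(0,\sigma^2)$ and $\varepsilon$ are independent. The value $\sigma>0$ is fixed and known.

2. The error is $\varepsilon=\sigma_0\zeta$, where $\sigma_0=\sigma_{0,n}\in(0,1]$ is known. The law of $\zeta$ is fixed, known and symmetric, with variance one and all moments finite.

3. For a fixed integer $k\ge2$ and a fixed $L>0$, the parameter set is
$$\mathcal M=\Big\{m:\ |\theta_0|\le L,\quad \int_0^1(m^{(k)})^2=\sum_j\omega_j^{2k}\theta_j^2\le L^2\Big\}.$$

Condition 2 covers normal and double exponential errors. Let $\Phi$ be the standard normal distribution function. With the convention $0^0=1$, define

$$d_n^2=C_k\,\sigma_0^4\Big(\frac{nL^2}{\sigma^2}\Big)^{\frac5{2k+1}},\qquad 
C_k=\frac{(2k+1)^{\frac5{2k+1}}}{20}\Big(\frac{2(k-2)}{\pi(k+3)}\Big)^{\frac{2k-4}{2k+1}}. \tag{3.1}$$

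**Theorem 1.** *Under Conditions 1–3, if $\sigma_0\to0$, then*

$$\Delta(\mathcal E_n,\mathcal O_n)=2\Phi(d_n/2)-1+o(1). \tag{3.2}$$

*The same formula holds if $\mathcal E_n$ is replaced by $\mathcal C_n$, or $\mathcal O_n$ by $\mathcal R_n$, or both.*

In terms of the reliability ratio, this gives a necessary and sufficient condition.

**Corollary 1.** *Under the conditions of Theorem 1, $\mathcal E_n$ is asymptotically equivalent to $\mathcal O_n$ if and only if*

$$1-r=o\big(n^{-5/(4k+2)}\big).$$

*The same condition is necessary and sufficient for equivalence to $\mathcal R_n$. Both distances tend to one if $(1-r)\,n^{5/(4k+2)}\to\infty$.*

The loss comes from the curvature of $m$, and a small slope does not remove it.

**Corollary 2.** *Under the conditions of Theorem 1, its conclusions remain true when $\mathcal M$ is restricted to the curves with $\sup|m'|\le s_n$, provided that $n^{1/10}s_n\to\infty$.*

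**Example 3.1: Two Derivatives**

For $k=2$ we have $C_2=1/4$, and the distance is

$$2\Phi\Big(\frac{\sqrt n\,L(1-r)}{48\,\sigma r}\Big)-1+o(1).$$

The error is thus negligible exactly when $1-r=o(n^{-1/2})$. By comparison, the series estimator of Section 6.3 keeps the error-free mean integrated squared error $O(n^{-4/5})$ for $1-r=O(n^{-2/5})$. Between these two orders the rate of estimation is unaffected, although the distance tends to one.

**Example 3.2: Three Derivatives**

For $k=3$ we have $C_3\approx0.106$, and the condition is $1-r=o(n^{-5/14})$. For large enough $L$, the class contains the curve $x^3(1-x)^3$ used by Fan, Truong and Wang (1990). Here equivalence extends beyond $1-r\asymp n^{-1/2}$, where the bias of a single uncorrected Fourier coefficient reaches the order of its standard error. In that further range no information is lost in the limit, but the data have to be corrected before ordinary methods are applied.

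## 4 Distance from Deconvolution

When the error is no longer negligible, the natural replacement for $\mathcal O_n$ is $\mathcal D_n$. We make this comparison for circular covariates.

**Theorem 2.** *Assume Conditions 1–3.*

(a) *If $n\sigma_0^{2k+2}\to0$, then $\Delta(\mathcal C_n,\mathcal D_n)\to0$ and $\Delta(\mathcal R_n,\mathcal O_n)\to0$.*

(b) *If $\varepsilon\sim N(0,\sigma_0^2)$, then $\Delta(\mathcal C_n,\mathcal D_n)\to0$ if and only if*

$$\frac{n\,\sigma_0^{4k-1}}{(\log n)^{2k}}\longrightarrow0. \tag{4.1}$$

Equivalence fails beyond (4.1) for the following reason. A short, rapidly oscillating piece of the curve is practically erased from $Am$, but it still raises the conditional variance of $Y$. Thus $\mathcal C_n$ contains information that $\mathcal D_n$ lacks. In particular, for normal errors of fixed variance the two are not equivalent.

**Example 3.1: Two Derivatives (cont'd)**

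For normal errors, (4.1) reads $1-r=o\big(n^{-2/7}(\log n)^{8/7}\big)$. This range includes errors that exceed the ordinary bandwidth $n^{-1/5}$ by a power of $n$. Throughout it, risk bounds for bounded losses carry over between (2.1) and regression with circular covariates.

## 5 Conclusions

Under Conditions 1–3 with $\sigma_0\to0$, ignoring the covariate error and moving it into the response give asymptotically equivalent approximations to the true model in exactly the same range. Formula (3.2) gives the loss when that range is left. For normal errors and circular covariates, linear deconvolution remains an equivalent model over the wider range (4.1), and no further.

The constant in (3.1) is specific to the uniform design and the periodic Sobolev ball. We have also kept $\sigma$ fixed. If $\sigma\to0$, the term $-m'\varepsilon$ may dominate the noise, and our results do not compare $\mathcal R_n$ with $\mathcal O_n$ in that case. For non-normal errors, Theorem 2 gives only a sufficient condition.

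## 6 Appendix—proofs

Dividing the responses by $\sigma$ and replacing $L$ by $L/\sigma$, we assume $\sigma=1$. Write $\delta=\sigma_0$. Let $\|\cdot\|$ be the norm of $L^2[0,1]$, and put $\|m\|_{(k)}=\|m\|+\|m^{(k)}\|$. This norm controls the suprema of $|m|,\dots,|m^{(k-1)}|$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

Let $\varphi$ be the standard normal density, and let $\bar\varphi(y)$ stand for any function of the form $C\varphi(y)e^{C|y|}$. For bounded $v$ and fixed $i$, we have $|\varphi^{(i)}(y-v)|\le\bar\varphi(y)$ and $\varphi(y-v)\ge\varphi^2(y)/\bar\varphi(y)$. If $|V|\le C$ and $Z\sim N(0,1)$ is independent of $V$, Taylor's formula therefore gives

$$\chi^2\big(\text{law of }Z+V,\ N(0,1)\big)\le C\{(EV)^2+(EV^2)^2\}. \tag{6.1}$$

We also use $\mathrm{TV}(P^n,Q^n)^2\le n\chi^2(P,Q)$, and

$$0\le1-a(\omega)\le\tfrac12\delta^2\omega^2,\qquad 1-a(\omega)\sim\tfrac12\delta^2\omega^2\quad\text{as }\delta\omega\to0. \tag{6.2}$$

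Let $\mathcal W_n$ be the experiment (2.1) with every $a_j=1$. Let $\mathcal H_n$ be ordinary regression with regression function $Am$. We use one published equivalence. Regression with independent uniform design points and standard normal errors is asymptotically equivalent to white noise of level $n^{-1/2}$, uniformly over a bounded set in a periodic Sobolev space of order greater than $1/2$ (Brown, Cai, Low and Zhang (2002); Reiß (2008)). Since $A$ maps $\mathcal M$ into itself,

$$\Delta(\mathcal O_n,\mathcal W_n)\to0,\qquad\Delta(\mathcal H_n,\mathcal D_n)\to0. \tag{6.3}$$

### 6.1 Proof of Theorem 1

The proof uses Theorem 2(a), which is proved independently in Section 6.3. In the next two lemmas all arrays may depend on $n$.

**Lemma 1.** *Suppose that finitely many $b_j$ are nonzero, $\max|b_j|\to0$, and $\sum(u_j^2+2b_j^2)\to t^2$, where $0\le t<\infty$. Then the total variation distance between $\bigotimes N(u_j,(1+b_j)^2)$ and $\bigotimes N(0,1)$ tends to $2\Phi(t/2)-1$.*

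*Proof.* Under the second law, the log likelihood ratio is

$$\mathcal L=\sum_j\Big\{\frac{z_j^2}2-\frac{(z_j-u_j)^2}{2(1+b_j)^2}-\log(1+b_j)\Big\}
=\sum_j\{u_jz_j+b_j(z_j^2-1)\}-\frac{t^2}2+o_P(1).$$

The last sum has characteristic function

$$\prod_j(1-2isb_j)^{-1/2}\exp\Big\{-isb_j-\frac{s^2u_j^2}{2(1-2isb_j)}\Big\}\longrightarrow e^{-s^2t^2/2}.$$

Hence $\mathcal L\to N(-t^2/2,t^2)$ in law. The distance equals $E(1-e^{\mathcal L})_+$, which tends to $2\Phi(t/2)-1$. ∎

**Lemma 2.** *Let $j$ range over a finite set. Suppose that $1/C\le v_j\le C$, $c_j=1-a_j\ge0$, $\max c_j\to0$, and*

$$\sum_j\frac{2c_j^2v_j}{2+v_j}\to t^2,\qquad 0<t<\infty. \tag{6.4}$$

*Let $\mu_j\sim N(0,v_j)$ and $z_j\sim N(0,1)$ be independent. Let $\tilde y$ be obtained from $y=(a_j\mu_j+z_j)_j$ by any Markov kernel. Then the total variation distance between the laws of $(\mu,\tilde y)$ and $(\mu,\mu+z)$ is at least $2\Phi(t/2)-1-o(1)$.*

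*Proof.* Put $b_j=c_jv_j/(2+v_j)$, $\kappa_j=1+1/v_j$, and

$$T(\mu,x)=\sum_jb_j\big\{(x_j-\kappa_j\mu_j)^2-\mu_j^2/v_j^2-1\big\}.$$

At $x=\mu+z$, the expression in braces is $z_j^2-1-2z_j\mu_j/v_j$. It has mean zero and variance $2+4/v_j$. The sum $\sum b_j^2(2+4/v_j)$ equals the left side of (6.4), so Lyapunov's theorem gives $T(\mu,\mu+z)\to N(0,t^2)$.

Now let $\hat\mu_j=E(\mu_j|y_j)$ and $\xi_j=\mu_j-\hat\mu_j$. The $\xi_j$ are independent $N(0,w_j)$ variables, where

$$1/w_j=1/v_j+a_j^2=\kappa_j-2c_j+c_j^2.$$

They are jointly independent of $(y,\tilde y)$. With $u_j=\tilde y_j-\kappa_j\hat\mu_j$, we have $T(\mu,\tilde y)=T_0+T_1$, where

$$T_0=\sum b_j\{\kappa_j^2\xi_j^2-\mu_j^2/v_j^2-1\},\qquad T_1=\sum b_j(u_j^2-2\kappa_ju_j\xi_j).$$

The summands of $T_0$ are independent. The expression in braces has mean $\kappa_j^2w_j-\kappa_j=2c_j+O(c_j^2)$. Since $\mathrm{cov}(\xi_j,\mu_j)=w_j$, its variance is

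$$2\kappa_j^4w_j^2+2/v_j^2-4\kappa_j^2w_j^2/v_j^2=2+4/v_j+O(c_j).$$

As $\sum2b_jc_j\to t^2$, we obtain $T_0\to N(t^2,t^2)$.

Given $(y,\tilde y)$, the term $T_1$ has mean $Q=\sum b_ju_j^2\ge0$ and variance at most $CQ\max b_j$. For every $\eta>0$, Chebyshev's inequality gives

$$P(T_1<-\eta\mid y,\tilde y)\le\frac{CQ\max b_j}{(Q+\eta)^2}\le\frac{C\max b_j}{\eta}\to0,$$

whatever the kernel. Thus the event $\{T>t^2/2\}$ has probability at least $\Phi(t/2)-o(1)$ under the first law, and $1-\Phi(t/2)+o(1)$ under the second. ∎

Passing to subsequences, we may assume that $d_n\to d_\infty\in[0,\infty]$. For $k>2$, put $\gamma=k-2$ and define $\Lambda$ by

$$\frac2\pi\,\Lambda^{2k+1}\int_0^1u^{4+\gamma}(1-u^\gamma)\,du=nL^2. \tag{6.5}$$

This integral equals $(k-2)/\{(k+3)(2k+1)\}$, while $\int_0^1u^4(1-u^\gamma)\,du=(k-2)/\{5(k+3)\}$. Hence (3.1) can be written as

$$d_n^2=\frac{\delta^4\Lambda^5}{2\pi}\int_0^1u^4(1-u^\gamma)\,du. \tag{6.6}$$

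Sums over $j$ will be evaluated as Riemann sums, using $\omega_j=\pi j+O(1)$.

**Upper bound.** We may suppose that $d_\infty<\infty$. Then $\delta=O(n^{-5/(8k+4)})$, so $n\delta^{2k+2}\to0$ and Theorem 2(a) applies. Adding simulated errors turns $\mathcal O_n$ exactly into $\mathcal E_n$, and reduction modulo one turns $\mathcal E_n$ exactly into $\mathcal C_n$. By Theorem 2(a) and (6.3), each of the four distances is therefore at most $\mathrm{def}(\mathcal D_n,\mathcal W_n)+o(1)$.

Let $k>2$. Then $\Lambda\to\infty$ and $\delta\Lambda\to0$. Put $\lambda_j=\{1-(\omega_j/\Lambda)^\gamma\}_+$. Let $b_j=\lambda_j(1/a_j-1)$ for $\omega_j<\Lambda$, and $b_j=0$ otherwise. Then

$$(1+b_j)y_j-\mu_j\sim N\big(u_j,(1+b_j)^2\big),\qquad u_j=-(1-\lambda_j)(1-a_j)\mu_j.$$

For every $j$ we have $1-\lambda_j\le(\omega_j/\Lambda)^\gamma$. By (6.2) and (6.5), uniformly on $\mathcal M$,

$$\sum u_j^2\le\frac{\delta^4nL^2}{4\Lambda^{2\gamma}}=\frac{\delta^4\Lambda^5}{2\pi}\int_0^1u^{4+\gamma}(1-u^\gamma)\,du,\qquad
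2\sum b_j^2\sim\frac{\delta^4\Lambda^5}{2\pi}\int_0^1u^4(1-u^\gamma)^2\,du.$$

The two right sides add up to (6.6), and $\max|b_j|\to0$.

For $k=2$, take every $b_j=0$. Then $\sum u_j^2\le\delta^4nL^2/4=d_n^2$.

In both cases, apply Lemma 1 along subsequences of an arbitrary sequence $m_n\in\mathcal M$. This gives

$$\mathrm{def}(\mathcal D_n,\mathcal W_n)\le2\Phi(d_\infty/2)-1+o(1).$$

**Lower bound.** We may suppose that $d_\infty>0$. Fix $0<d<d_\infty$ and a small $\eta>0$. Constants may now depend on $d$ and $\eta$. Choose $L_n\le L$ so that (3.1), with $L_n$ in place of $L$, equals $d^2$.

*Step 1: the prior.* For $k>2$, define $\Lambda$ by (6.5) with $L_n$ in place of $L$, and put

$$S=\{j:\eta\Lambda\le\omega_j\le(1-\eta)\Lambda\},\qquad v_j=2\{(\Lambda/\omega_j)^\gamma-1\}.$$

For $k=2$, define $\Lambda$ by $31\eta\Lambda^5/(5\pi)=(1-\eta)nL_n^2$, and put

$$S=\{j:\Lambda\le\omega_j\le2\Lambda\},\qquad v_j=\eta.$$

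In both cases,

$$\Lambda\asymp\delta^{-4/5}\to\infty,\qquad\delta\Lambda\to0,\qquad\Lambda^{2k+1}\asymp nL_n^2,\qquad\Lambda=O(n^{1/5}).$$

The hypotheses of Lemma 2 hold on $S$, with

$$\frac{t^2}{d^2}=\frac{\int_\eta^{1-\eta}u^4(1-u^\gamma)\,du}{\int_0^1u^4(1-u^\gamma)\,du}\quad(k>2),\qquad\frac{t^2}{d^2}=\frac{2(1-\eta)}{2+\eta}\quad(k=2).$$

Thus $t\to d$ as $\eta\to0$.

Let $\Pi$ be the prior under which the $\mu_j=\sqrt n\,\theta_j$, $j\in S$, are independent $N(0,v_j)$, and all other coefficients vanish. Let $\mathcal M_n\subset\mathcal M$ consist of the curves with coefficients supported on $S$ and $\|m^{(k)}\|\le L_n$. The ratio $\sum_S\omega_j^{2k}v_j/(nL_n^2)$ has a limit smaller than one. The terms of this sum are of comparable size and $|S|\to\infty$, so $\Pi(\mathcal M_n)\to1$ by Chebyshev's inequality. On $\mathcal M_n$,

$$\|m\|^2\le\frac{C\Lambda}n,\quad\|m'\|^2\le\frac{C\Lambda^3}n,\quad\sup m^2\le\frac{C\Lambda^2}n,\quad\sup m'^2\le\frac{C\Lambda^4}n\le Cn^{-1/5}. \tag{6.7}$$

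*Step 2: $\mathcal R_n$ and $\mathcal O_n$ are close on $\mathcal M_n$.* In $\mathcal R_n$, replace $\varepsilon$ by zero whenever $|\varepsilon|>n^{1/10}$. This alters the sample with probability $o(1)$. The variable $m'(x)\varepsilon$ is then bounded and has mean zero. By (6.1) and (6.7), $n$ times the $\chi^2$ divergence for one observation is at most

$$Cn\delta^4\int m'^4\le C\delta^4\Lambda^3\to0.$$

So the two sample laws are within $o(1)$ in total variation, uniformly on $\mathcal M_n$.

*Step 3: passing from $\mathcal H_n$ to $\mathcal E_n$.* In $\mathcal E_n$, write $X=U+N$, where $U\in[0,1)$ and $N$ is an integer. Then $U$ is uniform and independent of $\varepsilon$, and

$$N=-\lfloor U-\varepsilon\rfloor,\qquad Y=Am(U)+V+\varepsilon^\circ,\qquad V=m(U-\varepsilon)-Am(U).$$

Given an observation $(U,Y)$ from $\mathcal H_n$, draw $N$ from its known conditional law given $U$, and report $(U+N,Y)$. By (6.1), applied conditionally on $X$, the $\chi^2$ divergence of a true observation from this simulated one is at most

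$$C\,E\{E(V|X)^2\}+C\,EV^4.$$

By (6.7), $nEV^4\le Cn\int m^4\le C\Lambda^3/n\to0$.

For the first term, symmetry and $\delta\to0$ imply that $P(N=0|U)\ge1/3$ for large $n$. Since $E(V|U)=0$, we have $E(V1_{N=0}|U)=-E(V1_{N\ne0}|U)$. Treating $N=0$ and $N\ne0$ separately gives

$$E\{E(V|X)^2\}\le4E(V^21_{N\ne0}).$$

For every $x$, the prior mean of $m'(x)^2$ is at most $C\Lambda^3/n$. For given $(U,\varepsilon)$, the prior mean of $V^2$ is therefore at most $C\Lambda^3(\varepsilon^2+\delta^2)/n$. Also $P(N\ne0|\varepsilon)\le|\varepsilon|$. Hence the prior mean of $nE(V^21_{N\ne0})$ is at most $C\Lambda^3\delta^3\to0$. The simulation thus has total variation error $o(1)$ on average over $\Pi$.

*Step 4: conclusion.* Suppose that a kernel maps $\mathcal E_n$ to $\mathcal O_n$ or to $\mathcal R_n$ with error at most $\alpha_n$ on $\mathcal M_n$. Combine it with (6.3) and Steps 2 and 3 along the chain

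$$\mathcal D_n\to\mathcal H_n\to\mathcal E_n\to\mathcal O_n\to\mathcal W_n.$$

The resulting kernel has $\Pi$-average error at most $\alpha_n+o(1)$. This average error is the total variation distance between the joint laws of parameter and data. Under $\Pi$ the coordinates outside $S$ are pure noise, so Lemma 2 gives

$$\alpha_n\ge2\Phi(t/2)-1-o(1).$$

The same bound holds for $\mathcal C_n$, whose observations are functions of those of $\mathcal E_n$. Let $\eta\to0$ and then $d\to d_\infty$. ∎

### 6.2 Proofs of Corollaries 1 & 2

Corollary 1 follows from (2.2), (3.1) and Theorem 1.

For Corollary 2, restricting the parameter set cannot increase the distance. The lower bound used only $\mathcal M_n$. By (6.7), this set lies in the restricted class for large $n$. ∎

### 6.3 Proof of Theorem 2(a)

Consider two regression experiments with $n$ observations and uniform design. Let $p_m(x,y)$ and $q_m(x,y)$ be the conditional densities of the response. For two curves $m$ and $\hat m$, put

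$$g=m-\hat m,\qquad R=(p_m-p_{\hat m})-(q_m-q_{\hat m}).$$

**Lemma 3.** *Suppose that, for each $B$ and all curves with $\|m\|_{(k)},\|\hat m\|_{(k)}\le B$, the following hold with constants depending on $B$.*

(i) *The densities $p_m(x,\cdot)$ and $q_m(x,\cdot)$ are mixtures of $N(v,1)$ densities with $|v|\le C$, and $|p_m-q_m|\le\delta^2\bar\varphi(y)$.*

(ii) *For every $y$,*
$$\|R(\cdot,y)\|+\delta^2\|(q_m-q_{\hat m})(\cdot,y)\|\le\rho_n(g)\,\bar\varphi(y).$$

*Suppose also that $\lfloor n/2\rfloor$ observations from either experiment yield an estimator with $\|\hat m\|_{(k)}=O_P(1)$ and $n\rho_n(g)^2=o_P(1)$, uniformly on $\mathcal M$. Then the two experiments are asymptotically equivalent.*

*Proof.* Fix $B$ and $\hat m$. By (i), there is $C_1\ge1$ such that $|1-q_{\hat m}/p_{\hat m}|\le C_1\delta^2e^{C_1|y|}$. Put

$$\psi(y)=\min\{1,C_1\delta^2e^{C_1|y|}\},\qquad
\nu(x,y)=\frac{q_{\hat m}(x,y)-\{1-\psi(y)\}p_{\hat m}(x,y)}{\int\psi(u)p_{\hat m}(x,u)\,du}.$$

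For each $x$, $\nu(x,\cdot)$ is a probability density. Its numerator is at most $\delta^2\bar\varphi$ and its denominator is at least $\delta^2$, so $\nu\le\bar\varphi$.

Let $K$ keep $(x,y)$ with probability $1-\psi(y)$, and otherwise replace $y$ by a draw from $\nu(x,\cdot)$. Then $p_{\hat m}K=q_{\hat m}$. With $h=p_m-p_{\hat m}=R+q_m-q_{\hat m}$,

$$p_mK-q_m=R-\psi h+\nu\int\psi(u)h(x,u)\,du.$$

By (ii) and Minkowski's inequality, the norm of this function in $x$ is at most $\rho_n(g)\bar\varphi(y)$. Hence $\chi^2(p_mK,q_m)\le C\rho_n(g)^2$. The same construction works with $p$ and $q$ interchanged.

Now compute $\hat m$ from one half of the sample. If $\|\hat m\|_{(k)}\le B$, apply $K$ to each observation in the other half. This changes the type of that half. Conditioning on the first half shows that the total variation error is at most $P(\|\hat m\|_{(k)}>B)+o(1)$, and $B$ is arbitrary. The step works in both directions, whichever type the first half has. So each of the two experiments is asymptotically equivalent to the experiment with one half of each type. ∎

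We apply the lemma to two pairs of experiments. In both,

$$p_m(x,y)=E\varphi(y-f-V),\qquad q_m(x,y)=\varphi(y-f).$$

- For $(\mathcal C_n,\mathcal H_n)$, take $f=Am(x)$ and $V=m(x-\varepsilon)-Am(x)$.
- For $(\mathcal R_n,\mathcal O_n)$, take $f=m(x)$ and $V=-m'(x)\varepsilon1_{|\varepsilon|\le1}$. The truncation alters the sample with probability $o(1)$, because $\delta=o(n^{-1/(2k+2)})$ and $\zeta$ has all moments.

In both cases $EV=0$ and $|V|\le C\min(1,|\varepsilon|+\delta)$. Therefore

$$p_m-q_m=\int_0^1(1-u)\,E\{V^2\varphi''(y-f-uV)\}\,du, \tag{6.8}$$

which gives (i). Let $\hat f$ and $\hat V$ correspond to $\hat m$. Subtracting the two versions of (6.8) gives

$$|R|\le\big[\delta\{E(V-\hat V)^2\}^{1/2}+\delta^2|f-\hat f|\big]\bar\varphi(y).$$

We have $\|f-\hat f\|\le\|g\|$ and $\int E(V-\hat V)^2dx\le\delta^2\|g'\|^2$. For the first pair, the latter bound follows from $\mathrm{var}\,g(x-\varepsilon)\le E\{g(x-\varepsilon)-g(x)\}^2$. Thus (ii) holds with

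$$\rho_n(g)=\delta^2(\|g\|+\|g'\|).$$

As the estimator, take $\hat m=\sum_{\omega_j\le\Omega}\hat\theta_je_j$, where $\hat\theta_j$ is the sample average of $Ye_j(X)/a_j$ and $X$ is the observed covariate. For the second pair, omit the division by $a_j$. In either experiment of the pair,

$$E\hat\theta_j=\theta_j,\qquad\mathrm{var}\,\hat\theta_j\le C/(na_j^2). \tag{6.9}$$

Choose $\Omega=\min\{n^{1/(2k+1)},1/\delta\}$. Then $a_j\ge1/2$ for $\omega_j\le\Omega$, and

$$E\|\hat m\|_{(k)}^2\le C,\qquad E\|g\|^2\le C\Omega^{-2k},\qquad E\|g'\|^2\le C\Omega^{2-2k}.$$

Consequently

$$nE\rho_n(g)^2\le C\max\{\delta^4n^{3/(2k+1)},\ n\delta^{2k+2}\}\to0,$$

since $4/(2k+2)>3/(2k+1)$. Lemma 3 and (6.3) complete the proof. ∎

### 6.4 Proof of Theorem 2(b)

Here $a(\omega)=e^{-\delta^2\omega^2/2}$. Write $\ell=\log n$.

**Sufficiency.** Condition (4.1) implies that $\delta\le n^{-c}$. By part (a) and a subsequence argument, we may assume that $n\delta^{2k+2}\ge c$. Define $\Omega$ and $a_*$ by

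$$a_*^2=a(\Omega)^2=\Omega^{2k+1}/n.$$

For large $n$ we have $\Omega\ge1$, and so $\delta^2\Omega^2\le\ell$. It follows that $a_*^2\le C\delta\ell^{k+1/2}$. Therefore

$$a_*\le n^{-c},\qquad\Omega\asymp\sqrt\ell/\delta. \tag{6.10}$$

We apply Lemma 3 to $(\mathcal C_n,\mathcal H_n)$, using the series estimator with this cutoff. Condition (i) was checked above, and (6.9) again gives $E\|\hat m\|_{(k)}^2\le C$. Let $g_j$ be the coefficients of $g$, and put

$$G^2=\sum_j\max(a_j/a_*,1)^2g_j^2.$$

Then $\|g\|\le G$ and $\|Ag\|\le a_*G$. By (6.9), $EG^2\le C\Omega^{-2k}$. We shall prove (ii) with

$$\rho_n(g)=\delta\sqrt\ell\,a_*G+\delta^{-1/2}G\,(G+\Omega^{-k}). \tag{6.11}$$

This suffices, because (4.1) and (6.10) give

$$n\rho_n(g)^2=O_P\big(\delta^2\ell\,\Omega+n\delta^{-1}\Omega^{-4k}\big)=o_P(1).$$

The term $\delta^2(q_m-q_{\hat m})$ is bounded by $\delta^2|Ag|\bar\varphi(y)$, which is covered by (6.11). It remains to bound $R$.

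Fix $y$ and put $\Gamma(x)=\varphi'(y-\hat m(x))$. Taylor's formula, together with $|A\hat m-\hat m|\le C\delta$ and $(Ag)^2\le A(g^2)$, gives

$$|R|\le|A(g\Gamma)-\Gamma Ag|+\{A(g^2)+\delta|Ag|\}\bar\varphi(y).$$

Since $\sum a_j^2\le\sum a_j\le C/\delta$, every integrable $h$ satisfies

$$\|Ah\|\le C\delta^{-1/2}\int|h|. \tag{6.12}$$

Thus the two terms in braces have norm at most $C\rho_n(g)$.

By the chain rule, $\|\Gamma\|_{(k)}\le\bar\varphi(y)$. So it is enough to show that

$$\|A(g\Gamma)-\Gamma Ag\|\le C\rho_n(g)\quad\text{whenever }\|\Gamma\|_{(k)}\le1. \tag{6.13}$$

Write $\Gamma=\sum_{\tau\in2\pi\mathbb Z}\beta_\tau e^{i\tau x}$. Since $k\ge2$, we have $\sum|\tau\beta_\tau|\le C$. Split $\Gamma=\Gamma_1+\Gamma_2+\Gamma_3$ according to whether $|\tau|$ lies in $[0,\Omega/\ell]$, $(\Omega/\ell,\Omega/4]$ or $(\Omega/4,\infty)$.

*Low frequencies.* Put $\bar a=\max(a,a_*)$. The function $\omega a(\omega)$ decreases for $\omega\ge\Omega$, so $|a'|\le\delta^2\Omega\,\bar a$. Also, $\log\bar a$ has Lipschitz constant $\delta^2\Omega$, so it changes by at most one over a distance $\Omega/\ell$. Hence

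$$|a(\omega+\tau)-a(\omega)|\le e\,\delta\sqrt\ell\,|\tau|\,\bar a(\omega)\qquad\text{for }|\tau|\le\Omega/\ell.$$

Apply Parseval's identity for each $\tau$ and sum over $\tau$. This gives

$$\|A(g\Gamma_1)-\Gamma_1Ag\|\le C\delta\sqrt\ell\,a_*G.$$

Moreover, $\sup|\Gamma_2+\Gamma_3|\le C\ell/\Omega\le C\delta\sqrt\ell$. So $\|(\Gamma_2+\Gamma_3)Ag\|$ satisfies the same bound.

*High frequencies.* We have $\|\Gamma_3\|\le C\Omega^{-k}$. By (6.12),

$$\|A(g\Gamma_3)\|\le C\delta^{-1/2}G\,\Omega^{-k}.$$

*Middle frequencies.* Here $\|\Gamma_2\|\le\ell^k\Omega^{-k}$. Write $g=g_-+g_+$, where $g_-$ contains the frequencies up to $\Omega/2$. Since $a(\Omega/2)=a_*^{1/4}$, we have $\|g_-\|\le a_*^{3/4}G$.

The product $g_+\Gamma_2$ contains only frequencies above $\Omega/4$, and $\sum_{\omega_j>\Omega/4}a_j^2\le Ca_*^{1/16}/\delta$. For this product, (6.12) therefore holds with an extra factor $a_*^{1/32}$. Together,

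$$\|A(g\Gamma_2)\|\le C\big(a_*^{3/4}+a_*^{1/32}\big)\ell^k\,\delta^{-1/2}G\,\Omega^{-k}\le C\delta^{-1/2}G\,\Omega^{-k},$$

by (6.10). This proves (6.13). Lemma 3 and (6.3) now give $\Delta(\mathcal C_n,\mathcal D_n)\to0$.

**Necessity.** If (4.1) fails, pass to a subsequence on which $n\delta^{4k-1}\ge c\ell^{2k}$. Put $J=\lceil1/\delta\rceil$ and $M=J\lceil\sqrt\ell\,\rceil$, so that $J^{4k-1}\ell^{2k}\le Cn$. For a small fixed $\eta>0$, compare $m_0=0$ with

$$m_1(x)=\frac bJ\sum_{l=1}^J\cos2\pi(M+l)x,\qquad b=(\eta J/n)^{1/4}\to0.$$

Then

$$\|m_1^{(k)}\|^2\le C\,\frac{b^2}J\,(J^2\ell)^k=C\Big(\frac{\eta J^{4k-1}\ell^{2k}}n\Big)^{1/2}.$$

Hence $m_1\in\mathcal M$ if $\eta$ is small. Since $\delta^2M^2\ge\ell$, we have $n\|Am_1\|^2\le n^{1-4\pi^2}\to0$. In $\mathcal D_n$, the total variation distance between the two hypotheses therefore tends to zero.

In $\mathcal C_n$, on the other hand, $E(Y^2-1|X)$ equals zero under $m_0$ and $h(X)$ under $m_1$, where $h=A(m_1^2)$. For $|l|<J$, the coefficient of $e^{2\pi ilx}$ in $m_1^2$ is $b^2(J-|l|)/(2J^2)$, and $a(2\pi l)\ge e^{-2\pi^2}$. Thus

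$$\|h\|^2\ge cb^4/J=c\eta/n.$$

The statistic $T=(Y^2-1)h(X)$ has means $0$ and $\|h\|^2$ under the two hypotheses. Its second moment is at most $C\|h\|^2$ under both. Let $H^2=\iint(\sqrt{p_{m_1}}-\sqrt{p_{m_0}})^2$. The Cauchy–Schwarz inequality gives

$$\|h\|^4\le2(E_0T^2+E_1T^2)H^2,$$

so $nH^2\ge c\eta$. The total variation distance between the two sample laws is at least $1-e^{-nH^2/2}$, which stays away from zero.

A Markov kernel cannot increase total variation. It follows that $\mathrm{def}(\mathcal D_n,\mathcal C_n)$ stays away from zero along the subsequence. ∎
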